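# Global Convergence of Subgradient BFGS without Spectral or Step Size Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The subBFGS method of Yu, Vishwanathan, Günter, and Schraudolph is known to converge on a nonsmooth convex objective under three hypotheses on the run: its matrices have a bounded spectrum, its step sizes are not summable, and its directions are computed accurately. We show that a change to the line search alone removes all three. Once the step size is kept above an explicit decaying floor, the method converges in value on every finite convex function with bounded level sets, even if it is given arbitrary subgradients. For the unchanged method we prove that, under the curvature condition, the spectral hypothesis is redundant on this class. The step size hypothesis is not: subBFGS with exact line search can converge to a non-optimal point of an $L_2$-regularized hinge loss. With the floor, it converges on such losses at a polynomial rate.

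**Keywords:** BFGS, Variable Metric Methods, Subgradient, Global Convergence, Moreau Envelope, Hinge Loss

## 1. Introduction

The BFGS method scales the gradient by a matrix learned from past gradient differences. Yu et al. (2010) adapted it to a nonsmooth convex objective $J$ on $\mathbb R^d$. Given an iterate $w_t$, a subgradient $g_t\in\partial J(w_t)$, and a matrix $B_t\succ0$, their subBFGS method selects a possibly different subgradient $\bar g_t\in\partial J(w_t)$ and sets

$$p_t:=-B_t\bar g_t,\qquad s_t:=\eta_tp_t,\qquad w_{t+1}:=w_t+s_t. \tag{1}$$

It then picks $g_{t+1}\in\partial J(w_{t+1})$ such that $y_t:=g_{t+1}-g_t$ satisfies $s_t^\top y_t>0$. A *safeguard* with a fixed parameter $h>0$,

$$\tilde s_t:=s_t+\kappa_ty_t,\qquad \kappa_t:=\max\Big(0,\;h-\frac{s_t^\top y_t}{\|y_t\|^2}\Big), \tag{2}$$

precedes the usual update

$$B_{t+1}:=(I-\rho_t\tilde s_ty_t^\top)B_t(I-\rho_ty_t\tilde s_t^\top)+\rho_t\tilde s_t\tilde s_t^\top,\qquad \rho_t:=1/\tilde s_t^\top y_t. \tag{3}$$

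With $J'(w;p):=\sup_{g\in\partial J(w)}g^\top p$ and $0<c_1<c_2<1$, the step size $\eta_t>0$ obeys the subgradient Wolfe conditions

$$J(w_{t+1})\le J(w_t)+c_1\eta_tJ'(w_t;p_t),\qquad J'(w_{t+1};p_t)\ge c_2J'(w_t;p_t). \tag{4}$$

We write

$$J^*:=\inf J,\qquad q_t:=\bar g_t^\top B_t\bar g_t,\qquad S_t:=\sum_{k<t}\eta_k.$$

If $\bar g_t=0$ then $w_t$ is optimal, so we consider infinite runs with $q_t>0$.

The main theorem of Yu et al. (2010, Appendix D) derives $J(w_t)\to J^*$ from the first condition in (4) and three hypotheses:

- **(H1)** The eigenvalues of $B_t$ stay bounded and bounded away from zero.
- **(H2)** $S_t\to\infty$.
- **(H3)** The routine that selects $\bar g_t$ uses a small enough tolerance. This ensures $J'(w_t;p_t)\le-q_t/2$, which is the form in which we use it.

Our aim is a guarantee that assumes nothing about the run. Our main result, Theorem 5, provides one while leaving (1)–(3) intact. It only prevents the step size from falling below a computable floor.

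Section 2 shows that some change to subBFGS is unavoidable. In Section 3 we remove (H1) for the unchanged method, and then all three hypotheses by means of the floor. Section 4 treats hinge losses, Section 5 reviews related work, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2. Motivation

Hypotheses (H1) and (H2) cannot be checked in advance. We show that they can be incompatible, and that subBFGS can fail on the problem it was designed for.

### 2.1 Problems with the Hypotheses

Let $J$ be finite, polyhedral, and bounded below. Since it has finitely many distinct subdifferentials, its subgradients at non-optimal points are bounded away from zero. Under (H1), (H3), and (4), each step then lowers $J$ by at least a constant times $\eta_t$, which contradicts (H2). No infinite run on such a function satisfies all three hypotheses.

### 2.2 Failure on the Binary Hinge Loss

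For features $x_i$ and labels $z_i\in\{\pm1\}$, consider

$$J(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max(0,\,1-z_iw^\top x_i). \tag{5}$$

**Theorem 1.** *For every $h>0$ and $\lambda>0$ there are a dataset in $\mathbb R^2$ and a run of subBFGS on (5), started at $w_0=0$ and $B_0=I$, that converges to a non-optimal point. The run uses exact line searches and exact directions, meaning that $\bar g_t$ minimizes $g^\top B_tg$ over $\partial J(w_t)$. It satisfies (H1), (H3), $g_{t+1}^\top p_t>0$, and (4) for all $c_1\le1/2$.*

The proof is in Appendix E. Thus (H2) cannot simply be deleted.

## 3. Removing the Hypotheses

We first restate the line search conditions and show that they control the spectrum of $B_t$. We then prove convergence, first without the floor and then with it.

### 3.1 Line Search Conditions

For constants $0<a<1$ and $b>0$ we use the conditions

$$J(w_{t+1})\le J(w_t)-a\eta_tq_t\qquad\text{(sufficient decrease)}, \tag{6}$$

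$$y_t^\top p_t\ge bq_t\qquad\text{(curvature)}. \tag{7}$$

Suppose that (4) and (H3) hold, and that $g_{t+1}$ witnesses the second Wolfe condition: $g_{t+1}^\top p_t\ge c_2J'(w_t;p_t)$. Since $g_t^\top p_t\le J'(w_t;p_t)$, we obtain (6) and (7) with

$$a=c_1/2,\qquad b=(1-c_2)/2.$$

The oracle for $\arg\max_{g\in\partial J(w)}g^\top p$, which subBFGS already requires, supplies such a witness.

### 3.2 Spectrum of the Inverse Hessian Estimate

Let $A_t:=hB_t^{-1}$. We track the potential of Byrd and Nocedal (1989), together with a bound for it:

$$\psi_t:=\operatorname{tr}A_t-\ln\det A_t-d\ge0,\qquad \Psi_t:=1+\psi_0+S_t/b.$$

The key fact is that under the safeguard (2) this potential grows with the sum of the step sizes, however many iterations are taken.

**Lemma 2.** *Suppose (7) holds at every iteration. Then $1+\psi_t\le\Psi_t$, and*

$$\frac{h}{2\Psi_t}I\preceq B_t\preceq he^{\Psi_t}I,\qquad \sum_{k<t}\eta_k\lambda_{\min}(B_k)\ge\frac{bh}2\ln\frac{\Psi_t}{\Psi_0}. \tag{8}$$

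*There are numbers $\omega_t\ge0$ such that*

$$A_{t+1}\preceq A_t+2\omega_tI,\qquad \sum_{k<t}\omega_k^2\le4\Psi_t. \tag{9}$$

*Finally, $\kappa_t=0$ implies $\psi_{t+1}\le\psi_t+1+\ln(\eta_t/b)$.*

The proof (Appendix A) does not use sufficient decrease.

### 3.3 Convergence with the Original Line Search

Following Auslender and Crouzeix (1989), call $J$ *well behaved* if for every $\ell>J^*$,

$$\gamma(\ell):=\inf\{\|g\|:g\in\partial J(w),\ J(w)\ge\ell\}>0.$$

Every proper lower semicontinuous convex function with bounded level sets is well behaved. Indeed, suppose $\{J\le\ell\}$ lies in the open ball of radius $R$ about a minimizer $w^*$. For $J(w)\ge\ell$ and $g\in\partial J(w)$, convexity gives $\|g\|\ge(J(w)-J^*)/\|w-w^*\|\ge(\ell-J^*)/R$.

**Theorem 3.** *Let $J$ be proper, lower semicontinuous, convex, and well behaved, and let (6) and (7) hold at every iteration. Then $J(w_t)\to J^*$ unless all of the following occur:*

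1. *$\sum_t\eta_t<\infty$;*
2. *(H1) holds;*
3. *$\kappa_t>0$ for all large $t$;*
4. *$\sum_t\|s_t\|<\infty$, and $J$ is not differentiable at $\lim_t w_t$.*

*If $\{J\le J(w_0)\}$ has finite diameter $R$, then for $t\ge1$,*

$$J(w_t)-J^*\le\frac{2R^2}{abh\,\ln(\Psi_t/\Psi_0)}. \tag{10}$$

The proof is in Appendix B. In particular, (H2) implies convergence without (H1), and a run that violates (H1) must converge. On differentiable objectives neither hypothesis is needed, and no Lipschitz condition on the gradient is required.

### 3.4 Line Search with a Floor

By Theorem 3, failure requires summable step sizes. Lengthening a step preserves (7), because directional derivatives increase along a line. We therefore impose a floor, and waive (6) for steps that lie on it.

> **Algorithm 1: Line search with a floor** (initially $K_{-1}:=1$)
>
> 1. Set $K:=\max\{K_{t-1},\,S_t,\,\operatorname{tr}B_t,\,\|\bar g_t\|\}$.
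> 2. Find $\eta_t\ge e^{-K}$ and $g_{t+1}\in\partial J(w_t+\eta_tp_t)$ such that (7) holds, and such that (6) holds unless $\eta_t=e^{-K}$.
> 3. If $\|g_{t+1}\|>K$, double $K$ and return to Line 2.
> 4. Set $K_t:=K$ and output $\eta_t$ and $g_{t+1}$.

**Lemma 4.** *Let $J$ be finite and convex with bounded level sets. Algorithm 1 can be carried out, and terminates, in each of these settings:*

*(i) under (H3), with $a=c_1/2$ and $b=(1-c_2)/2$;*

*(ii) with $\bar g_t=g_t$, $a=c_1$, and $b=1-c_2$, using only function values and arbitrary subgradients.*

**Proof.** (i) Let $\hat\eta$ satisfy (4); such a step exists (Yu et al., 2010, Appendix C). Take $\eta_t=\max(\hat\eta,e^{-K})$, and let $g_{t+1}$ maximize $g^\top p_t$ over $\partial J(w_{t+1})$. The requirements of Line 2 follow from Section 3.1 and the monotonicity of directional derivatives.

(ii) The function $\chi(\eta):=(J(w_t)-J(w_t+\eta p_t))/(\eta q_t)$ is continuous, nonincreasing, and eventually negative. By convexity, every $g\in\partial J(w_t+\eta p_t)$ satisfies

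$$(g-g_t)^\top p_t\ge(1-\chi(\eta))q_t.$$

If $\chi(e^{-K})\le c_2$, accept $e^{-K}$. Otherwise the Goldstein interval $\{\eta:c_1\le\chi(\eta)\le c_2\}$ has positive length and lies above the floor. Doubling and bisection locate a point of it in finitely many trials.

In both cases every point produced by Line 2 has step size at most $1$ or value at most $J(w_t)$. These points lie in a bounded set, on which subgradients are bounded. Hence $K$ is doubled finitely often. ∎

Setting (i) reproduces subBFGS as long as the Wolfe steps stay above the floor. Setting (ii) dispenses with direction finding, and there $p_t$ need not be a descent direction.

### 3.5 Convergence with the Floor

**Theorem 5.** *Let $J:\mathbb R^d\to\mathbb R$ be convex with bounded level sets. For any $w_0$, $B_0\succ0$, $h>0$, $a\in(0,1)$, and $b>0$, every infinite run of (1)–(3) with Algorithm 1 satisfies*

$$J(w_t)\to J^*.$$

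Two difficulties arise. Steps on the floor can raise $J$, and their sizes need not be summable. The metric also changes at every step, and (9) controls only the squares of those changes. Appendix C handles both with a weighted average of Moreau envelopes, which decreases up to summable errors.

## 4. SubBFGS for $L_2$-Regularized Hinge Losses

More can be said under the following condition.

- **(F)** $J(w)=\frac\lambda2\|w\|^2+L(w)$ with $\lambda>0$ and $L$ finite and convex, and the vectors $g_t-\lambda w_t$ take finitely many values.

This covers the binary, multiclass, and multilabel hinge losses whenever each training instance contributes the gradient of one active linear piece. The oracles of Yu et al. (2010) work in this way.

**Theorem 6.** *Assume (F).*

*(a) If (6) holds at every iteration, then (H1) holds.*

*(b) If Algorithm 1 is used, then (H1) holds and $J(w_t)-J^*=O(t^{-\nu})$ for some $\nu>0$ depending on the run.*

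The proof is in Appendix D. Part (a) needs no curvature condition. Part (b) applies to the objectives of Theorem 1.

## 5. Related Work

We discuss three lines of work: unmodified BFGS, safeguarded quasi-Newton methods, and subgradient methods.

### 5.1 Unmodified BFGS

Powell (1976) proved convergence for smooth convex functions with bounded level sets. Lewis and Overton (2013) documented the good behavior of BFGS on nonsmooth functions, and Guo and Lewis (2018) proved convergence for examples such as the Euclidean norm. Gebken (2025) obtained criticality results under assumptions on the eigenvalues of the matrices.

The most general results we know are those of Xie (2026). They include global convergence on coercive positively homogeneous convex functions and local convergence on several piecewise smooth classes. Xie also constructs a coercive polyhedral function on which BFGS with a Wolfe line search fails.

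These works concern the case $h=0$. Theorem 5 uses the safeguard and the floor, and in return needs no structure beyond convexity and bounded level sets. The failure in Theorem 1 differs from Xie's, where $B_t\to0$.

### 5.2 Safeguarded Quasi-Newton Methods

Lukšan and Vlček (1999) obtain global convergence by means of null steps, subgradient aggregation, and matrix corrections. After Yu et al. (2010), the closest work to ours is that of Curtis, Robinson, and Zhou (2020), who apply the Byrd–Nocedal potential to an update with a two-sided safeguard. Their framework includes nonconvex problems, but obtains adequate steps from bundles or gradient sampling. Its plain line search instance stops if no acceptable step exceeds a fixed threshold. Theorem 5 shows that for convex objectives, with the update (2)–(3) and a decaying threshold, one can take the threshold step and continue.

Xie, Byrd, and Nocedal (2020) lengthen the differencing interval of BFGS to cope with noise in smooth problems. We lengthen the step itself.

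### 5.3 Subgradient Methods

Nonsummable step sizes are classical for subgradient descent. Krejić, Krklec Jerinkić, and Ostojić (2022) combine them with a line search and a scalar spectral coefficient confined to a fixed interval. The use of the Moreau envelope as a Lyapunov function for subgradient steps comes from Davis and Drusvyatskiy (2019). Alacaoglu, Malitsky, and Cevher (2020) use it in an adaptive diagonal metric. We add an average over scales, which accommodates Wolfe steps of any length, and control the changing metric through (9).

## 6. Discussion and Outlook

We have shown that a floor on the step size makes subBFGS globally convergent with no hypothesis on the run. No bundle, sampling, or matrix reset is involved.

The results have limits. Theorem 3 uses (7) and a well-behaved objective, neither of which is needed under (H1) and (H2). Theorem 5 requires a finite objective with bounded level sets, which all the learning problems of Yu et al. (2010) have. It is an asymptotic guarantee: the floor is conservative, the exponent in Theorem 6 may be very small, and we make no claim of practical speedup. Whether a floor also suffices for $h=0$ or for the limited-memory variant remains open.

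## Appendix A. Analysis of the Safeguarded Update

We first study one update, dropping the index $t$ and marking updated quantities by $+$.

**Lemma 7.** *Let $s^\top y>0$, $r:=s^\top B^{-1}s/s^\top y$, and $\Delta:=\psi_+-\psi$. Then $\Delta\le r$, and $\Delta\le1+\ln r$ if $\kappa=0$. Moreover, there is $\omega\ge0$ with*

$$A_+\preceq A+2\omega I,\qquad \omega^2\le4r-2\Delta.$$

**Proof.** Put

$$u:=\frac{A\tilde s}{\sqrt{\tilde s^\top A\tilde s}},\qquad v:=\sqrt{\frac h{\tilde s^\top y}}\;y,\qquad m:=\frac{\tilde s^\top A\tilde s}{h\,\tilde s^\top y}.$$

The standard inverse and determinant formulas for (3) read $A_+=A-uu^\top+vv^\top$ and $\det A_+=\det A/m$. Hence

$$\Delta=\|v\|^2-\|u\|^2+\ln m. \tag{11}$$

By (2), $\|v\|\le1$. Let $x:=|u^\top v|$, choose $u'\in\{u,-u\}$ with $v^\top u'=x$, and set $\omega:=\|v-u'\|$. For a unit vector $z$,

$$(v^\top z)^2-(u'^\top z)^2\le2(v^\top z)\,(v-u')^\top z\le2\omega.$$

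This proves the matrix inequality.

*Case $\kappa=0$.* Here $m=r$, so $\Delta\le1+\ln r\le r$. Using (11) and $2+\ln r\le er$,

$$\omega^2\le\|u\|^2+\|v\|^2\le2+\ln r-\Delta\le3r-\Delta\le4r-2\Delta.$$

*Case $\kappa>0$.* Here $\tilde s^\top y=h\|y\|^2$ and $\|v\|=1$. With $\tau:=s^\top y/\tilde s^\top y\in(0,1)$ we have $\kappa=h(1-\tau)$. The Cauchy–Schwarz inequality in the inner product defined by $A$ gives

$$\sqrt{\tilde s^\top A\tilde s}=u^\top s+\kappa u^\top y\le\sqrt{s^\top As}+\kappa\|y\|x.$$

Dividing by $h\|y\|$ yields $\sqrt m\le\sqrt{\tau r}+(1-\tau)x$. Since $\tau+(1-\tau)^2\le1$, a second use of Cauchy–Schwarz gives

$$m\le Z:=r+x^2.$$

Inserting $\ln m\le2\sqrt Z-2$ into (11), we get

$$\Delta\le r-(\|u\|^2-x^2)-(\sqrt Z-1)^2\le r.$$

Finally, $|\sqrt Z-x|\le\sqrt r$ implies

$$\omega^2=(\|u\|^2-x^2)+(x-1)^2\le(\|u\|^2-x^2)+2(\sqrt Z-1)^2+2r\le4r-2\Delta.\qquad∎$$

**Proof of Lemma 2.** By (1) and (7), $r_t=\eta_tq_t/y_t^\top p_t\le\eta_t/b$. Lemma 7 then gives the claim for $\kappa_t=0$. Summing its inequalities and using $\psi_t\ge0$ gives $1+\psi_t\le\Psi_t$ and (9).

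Each eigenvalue $\sigma$ of $A_t$ satisfies $\sigma-\ln\sigma\le1+\psi_t\le\Psi_t$. Since $\ln\sigma\le\sigma/2$, it lies in $[e^{-\Psi_t},2\Psi_t]$. This is the first part of (8). The second follows from

$$\frac{\eta_k}{\Psi_k}=b\,\frac{\Psi_{k+1}-\Psi_k}{\Psi_k}\ge b\ln\frac{\Psi_{k+1}}{\Psi_k}.\qquad∎$$

## Appendix B. Convergence with the Original Line Search

**Proof of Theorem 3.** Suppose that $J(w_t)\downarrow\ell>J^*$. Then (6) gives $\sum_t\eta_tq_t<\infty$, while $q_t\ge\gamma(\ell)^2\lambda_{\min}(B_t)$. By (8), $\Psi_t$ is bounded, which proves items 1 and 2.

Now $\eta_t\to0$ and $\psi_t$ is bounded. For large $t$, the equality $\kappa_t=0$ would therefore make $\psi_{t+1}$ negative by Lemma 2. This proves item 3.

For item 4, note that $\|s_t\|\le\|B_t\|^{1/2}\sqrt{\eta_t}\sqrt{\eta_tq_t}$, which is summable by Cauchy–Schwarz. Thus $w_t$ has a limit. If $J$ were differentiable there, $g_t$ would converge to the gradient (Rockafellar, 1970, Corollary 24.5.1), so $y_t\to0$. By (7),

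$$bq_t\le\|y_t\|\,\|B_t\|^{1/2}q_t^{1/2},$$

and hence $q_t\to0$. This contradicts $q_t\ge\gamma(\ell)^2\inf_k\lambda_{\min}(B_k)>0$.

To prove (10), let $E_k:=J(w_k)-J^*>0$. Convexity gives $\|\bar g_k\|\ge E_k/R$. By (6),

$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{E_k-E_{k+1}}{E_k^2}\ge\frac a{R^2}\,\eta_k\lambda_{\min}(B_k).$$

Sum over $k<t$ and apply (8). ∎

## Appendix C. Global Convergence with the Floor

For $P\succ0$ define the Moreau envelope

$$\Phi(w,P):=\min_z\Big[J(z)+\tfrac12(z-w)^\top P^{-1}(z-w)\Big].$$

The minimizer has the form $z=w-P\hat g$ with $\hat g\in\partial J(z)$. We need three elementary facts.

**Lemma 8.** *Let $g\in\partial J(w)$.*

*(a) $J(w)-\frac12g^\top Pg\le\Phi(w,P)\le J(w)$. Also $\hat g^\top P\hat g\le g^\top Pg$ and $J(z)\ge J(w)-g^\top Pg$.*

*(b) For $\tau\ge0$, $\ \Phi(w-\tau Pg,P)\le\Phi(w,P)-\tau\hat g^\top P\hat g+\frac{\tau^2}2g^\top Pg$.*

*(c) If $P'\succ0$, $\zeta\ge0$, and $P'\succeq(1-\zeta)P$, then $\Phi(w,P')\le\Phi(w,P)+\frac\zeta2g^\top Pg$.*

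**Proof.** The upper bound on $\Phi$ comes from the candidate $w$. The lower bound comes from replacing $J$ by its linear minorant with slope $g$. Monotonicity of $\partial J$ gives $\hat g^\top P\hat g\le g^\top P\hat g$, and Cauchy–Schwarz then gives $g^\top P\hat g\le g^\top Pg$. Together with $J(z)\ge J(w)-g^\top P\hat g$, this proves (a).

For (b), use the same $z$ as a candidate, expand $\frac12(\hat g-\tau g)^\top P(\hat g-\tau g)$, and apply $\hat g^\top P\hat g\le g^\top P\hat g$.

For $\zeta\ge1$, (c) follows from (a). For $\zeta<1$, the candidate $(1-\zeta)z+\zeta w$ shows that $\Phi(w,P')\le(1-\zeta)\Phi(w,P)+\zeta J(w)$, and (a) applies again. ∎

Now fix a run with Algorithm 1. The sequence $K_t\ge1$ is nondecreasing, and

$$\max\{S_t,\|B_t\|,\|\bar g_t\|,\|g_{t+1}\|\}\le K_t,\qquad \eta_t\ge e^{-K_t}. \tag{12}$$

Set $\alpha:=a^2/3$ and $M_t:=e^{-2K_t/3}$. Our Lyapunov function is

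$$V_t:=\int_0^1\Phi(w_t,\theta M_tB_t)\,\alpha\theta^{\alpha-1}\,d\theta.$$

The weight is a probability density. Let $z_{t,\theta}$ and $\hat g_{t,\theta}$ be the minimizer and subgradient belonging to $\Phi(w_t,\theta M_tB_t)$, and put

$$\pi_t:=\inf_{0<\theta\le1}\hat g_{t,\theta}^\top B_t\hat g_{t,\theta}.$$

Lemma 8(a) and (12) give

$$0\le J(w_t)-V_t\le\tfrac12M_tq_t,\qquad \pi_t\le q_t\le K_t^3,\qquad J(z_{t,\theta})\ge J(w_t)-M_tK_t^3. \tag{13}$$

Call step $t$ *long* if $a\eta_t\ge M_t$, and *short* otherwise. Steps on the floor are short, so long steps satisfy (6).

**Lemma 9.** *There are $\varepsilon_t\ge0$ with $\sum_te^{\alpha K_t/4}\varepsilon_t<\infty$ such that*

$$V_{t+1}\le\begin{cases}V_t-\frac a2\eta_tq_t&\text{if step $t$ is long},\\[2pt] V_t-\frac a4\eta_t\pi_t+\varepsilon_t&\text{if step $t$ is short}.\end{cases}$$

**Proof.** For a long step set $\varepsilon_t:=0$. By (6) and (13),

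$$V_{t+1}\le J(w_t)-a\eta_tq_t\le V_t+\tfrac12M_tq_t-a\eta_tq_t\le V_t-\tfrac a2\eta_tq_t.$$

For a short step we first move the point, then change the metric, and finally sum the errors.

*Moving the point.* Let $\theta_0:=a\eta_t/M_t<1$ and

$$X:=\max\{0,\ J(w_{t+1})-J(w_t)+a\eta_tq_t\}.$$

Off the floor, $X=0$. On the floor, $\theta_0\le e^{-K_t/3}$, and convexity gives $X\le\eta_t|g_{t+1}^\top p_t|+a\eta_tq_t\le2\eta_tK_t^3$.

By parts (a) and (b) of Lemma 8, the latter with $\tau=\eta_t/(\theta M_t)$,

$$\Phi(w_{t+1},\theta M_tB_t)-\Phi(w_t,\theta M_tB_t)\le\begin{cases}X-\frac a2\eta_tq_t,&\theta\le\theta_0,\\[2pt] -\eta_t\pi_t+\dfrac{\eta_tq_t}{2a}\,\dfrac{\theta_0}\theta,&\theta>\theta_0.\end{cases}$$

Our choice of $\alpha$ ensures that

$$\int_{\theta_0}^1\frac{\theta_0}\theta\,\alpha\theta^{\alpha-1}d\theta\le\frac\alpha{1-\alpha}\theta_0^\alpha\le\frac{a^2}2\theta_0^\alpha.$$

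The weighted integral of the difference is therefore at most

$$\theta_0^\alpha\Big(X-\frac a4\eta_tq_t\Big)-(1-\theta_0^\alpha)\eta_t\pi_t\le-\frac a4\eta_t\pi_t+2\eta_tK_t^3e^{-\alpha K_t/3}.$$

*Changing the metric.* Since $A_t\succeq(h/K_t)I$, (9) gives $A_{t+1}\preceq(1+2\omega_tK_t/h)A_t$. Inverting, we obtain

$$M_{t+1}B_{t+1}\succeq(1-\zeta)M_tB_t,\qquad \zeta:=1-\frac{M_{t+1}}{M_t}+\frac{2\omega_tK_t}h\ge0.$$

Apply Lemma 8(c) at $w_{t+1}$ with the subgradient $g_{t+1}$. Changing the metric raises each envelope by at most $\zeta M_tK_t^3/2$. The claimed inequality thus holds with

$$\varepsilon_t:=2\eta_tK_t^3e^{-\alpha K_t/3}+\tfrac12(M_t-M_{t+1})K_t^3+\omega_tM_tK_t^4/h.$$

*Summing the errors.* For an integer $j\ge1$, let $I_j$ be the set of short steps with $j\le K_t<j+1$. Each $t\in I_j$ has $S_{t+1}\le j+1+1/a$ and $\eta_t\ge e^{-j-1}$. Together with (9), this gives

$$\sum_{t\in I_j}\eta_t=O(j),\qquad |I_j|=O(je^j),\qquad \sum_{t\in I_j}\omega_t^2=O(j). \tag{14}$$

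By Cauchy–Schwarz, $\sum_{t\in I_j}\omega_t=O(je^{j/2})$. Since $M_t$ is nonincreasing, $\sum_{t\in I_j}(M_t-M_{t+1})\le e^{-2j/3}$. Hence

$$\sum_{t\in I_j}\varepsilon_t=O\big(j^4e^{-\alpha j/3}+j^3e^{-2j/3}+j^5e^{-j/6}\big).$$

As $\alpha<1/3$, this remains summable in $j$ after multiplication by $e^{\alpha(j+1)/4}$. ∎

**Proof of Theorem 5.** First, $K_t\to\infty$. Otherwise (12) would bound $S_t$ while keeping $\eta_t$ away from zero. Consequently $M_tK_t^3\to0$.

Since $V_t\ge J^*$ and $\pi_t\le q_t$, Lemma 9 shows that $V_t$ converges and

$$\sum_t\eta_t\pi_t<\infty. \tag{15}$$

By (13), $J(w_t)$ converges to the same limit $J_\infty$. In particular, the iterates and their subgradients are bounded.

Next, $S_t\to\infty$. Otherwise $B_t$ and $p_t$ would be bounded by (8). Every point produced by Line 2 has step size at most $1$ or value at most $\sup_tJ(w_t)$, so all these points would lie in one bounded set. Their subgradients would be bounded, and Lines 1 and 3 would keep $K_t$ bounded, a contradiction.

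Finally, suppose that $J_\infty>J^*$, and choose $\ell$ strictly between them. For large $t$, (13) gives $J(z_{t,\theta})\ge\ell$ for all $\theta$. Hence $\pi_t\ge\gamma(\ell)^2\lambda_{\min}(B_t)$. Since $S_t\to\infty$, (8) now contradicts (15). ∎

## Appendix D. Convergence on Regularized Hinge Losses

**Lemma 10.** *Under (F), $\sum_t\|s_t\|^2<\infty$ implies (H1).*

**Proof.** Let $\vartheta_t<\pi/2$ be the angle between $\tilde s_t$ and $y_t$. The vectors $y_t-\lambda s_t$ take finitely many values. When this vector vanishes, $\vartheta_t=0$. For the remaining large $t$, $\|y_t\|$ is bounded away from zero, and (2) gives $\tan\vartheta_t\le\|s_t\|/(h\|y_t\|)$. Thus

$$\sum_t\tan^2\vartheta_t<\infty.$$

Drop the index $t$. Strong convexity gives $s^\top y\ge\lambda\|s\|^2$. By (2) and Cauchy–Schwarz,

$$\frac{\|y\|^2}{\tilde s^\top y}\le\frac1h,\qquad \frac{\|\tilde s\|^2}{\tilde s^\top y}\le\frac{\|s\|^2}{s^\top y}+\kappa\le\frac1\lambda+h.$$

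Let $\Lambda:=\max\{\|B\|,\|B^{-1}\|,2/h,2/\lambda+2h\}$. Splitting a vector $x$ into parts parallel and orthogonal to $\tilde s$,

$$\begin{aligned}x^\top B_+^{-1}x&=\min_{c\in\mathbb R}\,(x-c\tilde s)^\top B^{-1}(x-c\tilde s)+\frac{(y^\top x)^2}{\tilde s^\top y}\\&\le\Lambda\|x_\perp\|^2+\Lambda\big(\|x_\parallel\|^2+\sin^2\vartheta\,\|x_\perp\|^2\big).\end{aligned}$$

Now split $x$ relative to $y$ instead. The vector $x':=x-y\,\tilde s^\top x/\tilde s^\top y$ depends only on $x_\perp$, and $\|x'\|^2\le(1+\tan^2\vartheta)\|x_\perp\|^2$. Therefore

$$\begin{aligned}x^\top B_+x&=x'^\top Bx'+\frac{(\tilde s^\top x)^2}{\tilde s^\top y}\\&\le\Lambda(1+\tan^2\vartheta)\|x_\perp\|^2+\Lambda\big(\|x_\parallel\|^2+\sin^2\vartheta\,\|x_\perp\|^2\big).\end{aligned}$$

Hence $\Lambda_{t+1}\le(1+2\tan^2\vartheta_t)\Lambda_t$, and $\Lambda_t$ is bounded. ∎

**Proof of Theorem 6.** Strong convexity gives $J(w_{t+1})\ge J(w_t)-\eta_tq_t+\frac\lambda2\|s_t\|^2$. Every step satisfying (6) thus obeys

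$$\|s_t\|^2\le2\eta_tq_t/\lambda. \tag{16}$$

In case (a), $\sum_t\eta_tq_t<\infty$, and Lemma 10 applies.

In case (b), the right side of (16) is summable over long steps by Lemma 9. Short steps satisfy $\|s_t\|^2\le\eta_tM_tK_t^4/a$, which is summable by (14). So (H1) holds again.

As in the proof of Theorem 5, all subgradients tested in Line 3 are now bounded. Hence $K_t\le S_t+K'$ for some constant $K'$. It follows that

$$e^{S_{t+1}}\ge e^{S_t}(1+\eta_t)\ge e^{S_t}+e^{-K'},$$

and so $e^{-S_t}=O(1/t)$.

Let $D_t:=V_t-J^*\ge0$ and $c:=2\lambda\inf_t\lambda_{\min}(B_t)>0$. Strong convexity gives $\|g\|^2\ge2\lambda(J(z)-J^*)$ for $g\in\partial J(z)$. With (13), this yields

$$q_t\ge cD_t,\qquad \pi_t\ge c(D_t-M_tK_t^3).$$

Put $\nu:=\min(ac/4,\alpha/4)$. Lemma 9 implies

$$D_{t+1}\le e^{-\nu\eta_t}D_t+\varepsilon_t',$$

where $\varepsilon'_t:=0$ for long steps and $\varepsilon'_t:=\varepsilon_t+\nu\eta_tM_tK_t^3$ for short ones. Short steps have $S_{t+1}\le K_t+1/a$, so Lemma 9 and (14) give $\sum_te^{\nu S_{t+1}}\varepsilon'_t<\infty$. Thus $e^{\nu S_t}D_t$ is bounded. Since also $M_tK_t^3=O(e^{-\nu S_t})$, (13) gives $J(w_t)-J^*=O(t^{-\nu})$. ∎

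## Appendix E. Counterexample for SubBFGS

We start from the zigzag example of Hiriart-Urruty and Lemaréchal (1993, Section VIII.2.2), on which Yu et al. (2010) observed subBFGS to succeed. We add a hinge that brings $B_t$ close to $hI$ in two steps. From then on subBFGS zigzags as steepest descent does.

**Proof of Theorem 1.** For $\xi\in\mathbb R^2$ let

$$f(\xi):=2\xi_2+2|\xi_1|+\tfrac12|\xi_2-3\xi_1|+\tfrac12|\xi_2+3\xi_1|+10\max(0,\xi_1+\xi_2-4).$$

Without its last term, $f$ has gradient $(\pm2,3)$ where $\xi_2>3|\xi_1|>0$, and gradient $(\pm5,2)$ where $|\xi_2|<3|\xi_1|$. The sign is that of $\xi_1$.

*The dataset.* The point $\xi^0:=(-8,9)$ lies on none of the four hinge lines. Up to an affine function, $f(\xi^0+v)$ is therefore a positive rational combination of terms $\max(0,1-\beta^\top v)$. On the disk $\|v\|\le100$, the affine remainder is also of this form up to a constant, with a hinge outside the disk. Repeating terms to equalize their weights, we obtain $N>0$ and $\beta_1,\dots,\beta_n$ such that on this disk

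$$f(\xi^0+v)=\text{const}+\frac Nn\sum_{i=1}^n\max(0,1-\beta_i^\top v).$$

For small $\delta>0$, choose data with $z_ix_i=\beta_i/\delta$. In the variable $\xi=\xi^0+w/\delta$, the objective (5) satisfies

$$NJ=f(\xi)+\tfrac12N\lambda\delta^2\|\xi-\xi^0\|^2+\text{const}.$$

All steps below stay inside the disk. We report subgradients of this function of $\xi$. They equal $N\delta$ times those of $J$, and differ from those of $f$ by $O(\delta^2)$. Implied constants are independent of $\delta$ and $t$.

*The update.* Formulas (2) and (3) are unchanged when $s_t$ and $y_t$ are scaled by a common factor. Scaling by $N\delta$ turns $s_t$ into $N\delta^2(\xi^{t+1}-\xi^t)$. Suppose the scaled $y_t$ has norm at least $1$ and $B_t$ lies in a fixed bounded set. Then the scaled $\tilde s_t$ equals $hy_t+O(\delta^2\|\xi^{t+1}-\xi^t\|)$, and

$$B_{t+1}-hI=Q_t(B_t-hI)Q_t+O(\delta^2\|\xi^{t+1}-\xi^t\|), \tag{17}$$

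where $Q_t$ is the orthogonal projector onto $y_t^\perp$. In what follows, subgradients are given up to $O(\delta^2)$.

*First step.* The gradient at $\xi^0$ is $(-5,2)$. Along $(5,-2)$, the slope of $f$ changes from $-29$ to $1$ at $\xi^1=(-3,7)$. The exact line search stops there. Choose $g_1=(5,12)$, so that $y_0=(10,10)$.

*Second step.* The subdifferential at $\xi^1$ is the segment from $(-5,2)$ to $(5,12)$. As $\delta\to0$, (17) shows that $B_1$ tends to the matrix with eigenvalue $h$ along $(1,1)$ and eigenvalue $1$ along $(1,-1)$. Thus $\bar g_1$ tends to the interior point $(-7/2,7/2)$ of the segment. Optimality at an interior point makes $p_1$ orthogonal to $(1,1)$, so $p_1$ is exactly a positive multiple of $(1,-1)$.

Along $(1,-1)$ the successive slopes of $f$ are $-7,-5,-1,3$, with the last change at $\xi^2=(1,3)$. Choose the subgradient $g_2=(5,2)+5(1,1)=(10,7)$. Then $y_1=(5,-5)$ is orthogonal to $y_0$ up to $O(\delta^2)$. Two applications of (17) give

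$$B_2=hI+O(\delta^2).$$

*Later steps.* Suppose that $\xi^t=\varrho_t(\sigma,3)$ with $\sigma=\pm1$ and $0<\varrho_t\le1$. Consider first the limiting case $B_t=hI$ with no regularizer.

The vertex $(2\sigma,3)$ of $\partial f(\xi^t)$ has a positive inner product with the adjacent edge direction $(3\sigma,-1)$. It also has a positive inner product with the additional edge direction $(1,1)$ present at $t=2$. It is therefore $\bar g_t$. Along $-(2\sigma,3)$ the slopes are $-13,-5,4$, and the last change occurs at $\frac13\varrho_t(-\sigma,3)$.

All these sign conditions are strict and independent of $\varrho_t$. Hence there is $\epsilon>0$ such that, whenever $\|B_t-hI\|\le\epsilon$ and $\delta$ is small enough,

$$\xi^{t+1}=\varrho_{t+1}(-\sigma,3),\qquad 0<\varrho_{t+1}\le\varrho_t/2.$$

Choose $g_{t+1}=(-5\sigma,2)$. Then $\|y_t\|\ge1$, and (17) gives

$$\|B_{t+1}-hI\|\le\|B_t-hI\|+O(\delta^22^{-t}).$$

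These errors sum to $O(\delta^2)$. For small $\delta$, induction therefore keeps $\|B_t-hI\|\le\epsilon$ for all $t\ge2$. This proves (H1) and $\xi^t\to0$.

*Conclusion.* The limit is not optimal for small $\delta$, because $f'(0;(0,-1))=-1$. Exact directions satisfy $J'(w_t;p_t)=-q_t$, so (H3) holds. Each chosen subgradient has $g_{t+1}^\top p_t>0$, which gives the second condition in (4). As $\delta\to0$, the ratio of the actual decrease to $\eta_tq_t$ tends to $1$ for the first step, to $9/14$ for the second, and uniformly to $11/13$ for later steps. The first condition in (4) thus holds for all $c_1\le1/2$. ∎
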